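# The price of a fair graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks can infer a sensitive attribute from topology alone, and fairness methods respond by rewiring the graph or modifying its Laplacian. We ask how large the modification must be for *every* downstream classifier to satisfy statistical parity. In a two-group stochastic block model with $n$ nodes, degree $d\to\infty$ and signal strength $\lambda$, the answer is $(\lambda-2P_*+O(1/\lambda))\,n\sqrt d/2$ edge edits, where $P_*\approx0.7632$ is the Parisi constant. Tolerating a parity gap $\varepsilon$ saves, to leading order in $\lambda$, a fraction $\varepsilon^2$ of the edits. For weighted graphs with Gaussian noise we characterize the price at every $\lambda$: it is the Wasserstein distance between the model and pure noise. For an isotropic continuous attribute and $\lambda>1$ this equals $\lambda+1/\lambda-2$, and a randomized spectral projection attains it.

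## 1. Introduction

Members of a demographic group tend to be linked to each other. A Graph Neural Network (GNN) can therefore discriminate between groups without being shown who belongs to them. Pérez-Peralta et al. (2026) trace this effect to slow eigenvectors of the Laplacian that are aligned with the sensitive attribute. Their Fair Vector Projection (FVP) and Fair Spectral Projection (FSP) add low-rank terms to the operator in order to dissipate these components.

Their analysis leaves two questions open. It controls the inner product of the diffused signal with the sensitive vector, and they point out that such control need not survive thresholding. It also bounds the deviation caused by an intervention without saying how much deviation is necessary.

We treat both questions together by asking for the smallest change to a graph after which no model can produce unfair decisions. A natural guess is that homophily must be lowered to the threshold where communities become undetectable. This guess is wrong. A purely random graph has many nearly orthogonal partitions that are more homophilous than that threshold allows, and the sensitive partition can be hidden among them.

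**Contributions.** We construct repairs and prove lower bounds that hold for all repairs.

- **Trade-off:** A parity gap $\varepsilon$ costs, to leading order, a fraction $1-\varepsilon^2$ of the excess of intra-group edges (Theorem 1).
- **Full parity:** The excess that an optimal repair can retain approaches that of the minimum bisection of a random graph (Theorem 2).
- **Exactness:** For Gaussian weights, the price is a Wasserstein distance at every signal strength (Theorem 3).
- **Efficiency:** For Gaussian weights, spin glass optimizers yield repairs running in time $O(n^2)$ (Proposition 2).

**Structure.** Section 2 reviews earlier work and Section 3 introduces the models. Section 4 presents the repairs and the results, Section 5 compares them with FVP and FSP, and Section 6 concludes.

## 2. Related work

**Fairness in graphs.** FairDrop (Spinelli et al., 2021) and FairEdit (Loveland et al., 2022) rewire the input, and Waniek et al. (2016) study rewiring heuristics that conceal communities. Kariotakis and Konar (2026) bound the soft parity gap of a given model through the means and covariances of its representations. For tabular data, Gordaliza et al. (2019) protect against all classifiers by using optimal transport to make the data independent of the attribute. On graphs, our results show that independence costs more than parity requires.

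**Robust community detection.** A repair that defeats every classifier is an adversary that prevents weak recovery, so our price is also a breakdown point. Weak recovery tolerates a small fraction of edits throughout the detectable regime (Ding et al., 2021), and Hopkins et al. (2026) obtain optimal accuracy robustly. Monotone edits can shift the threshold (Moitra et al., 2015). Removing all homophily prevents recovery (Liu and Moitra, 2022, Observation 4.5), at cost $\lambda$ in our units.

The standard lower bound compares the planted partition with a maximizer (Guédon and Vershynin, 2016; Ding et al., 2021, Section 2). It loses a factor of two, because an edit can affect both. We remove this factor and identify the second-order term. Hirst (2019) studies couplings of block models with Erdős–Rényi graphs at edit distance $o(n)$. Bandeira et al. (2020) hide planted structure in extreme eigenspaces to obtain computational hardness.

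**Spin glasses and transport.** Dembo et al. (2017) expressed the minimum bisection of a random graph through $P_*$. Our Lemma 4 adapts the disorder chaos argument of Chatterjee (2009); see Chen and Panchenko (2018) for diluted models. Lemma 5 derives chaos from symmetry alone, and is related to the spectral approach of Eldan (2020). We also use pinning (Montanari, 2008; Raghavendra and Tan, 2012), sequential coupling (Marton, 1986), and the link between convex order and contractive transport maps (Gozlan and Juillet, 2020; Fathi et al., 2020).

## 3. Background

**Fair classification.** Write $R(\sigma,\tau)=\langle\sigma,\tau\rangle/n$. For even $n$, let $\Sigma$ be the set of vectors in $\{\pm1\}^n$ with zero sum. Given an attribute $z\in\Sigma$ and decisions $\hat y\in\{\pm1\}^n$, the difference between the acceptance rates of the two groups is
$$\Delta_{SP}=|R(z,\hat y)|.$$
For real vectors of norm $\sqrt n$, the same expression is the Geometric Fairness Metric of Pérez-Peralta et al. (2026), applied to a normalized output.

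**Block model.** Let $e=\{i,j\}$ range over the $N=\binom n2$ pairs of nodes, and put $\sigma_e=\sigma_i\sigma_j$. Draw $z$ uniformly from $\Sigma$. Given $z$, draw independent edge indicators $A_e$ with means $p_e=p+\delta z_e$, where $0<\delta\le p\le1/2$. Set
$$v=p(1-p),\qquad d=nv,\qquad \lambda=n\delta/\sqrt d,\qquad U=n\sqrt d/2,$$
and denote the law of $(A,z)$ by $\mathbb P_\lambda$. In a sparse graph, $d$ is essentially the average degree. For fixed $\lambda$ and $d\to\infty$, intra-group edges outnumber inter-group edges by about $\delta N\sim\lambda U$, and the detection threshold is $\lambda=1$ (Deshpande et al., 2017).

**Weighted model.** Let $W$ be a GOE matrix, that is, a symmetric matrix with density proportional to $\exp(-n\|W\|_F^2/4)$. Let $z$ be independent of $W$, with $\|z\|=\sqrt n$ and a law invariant under signed permutations. The centered weight matrix is
$$Y=\lambda xx^\top+W,\qquad x=z/\sqrt n.$$
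We call the attribute *binary* if it is uniform on $\{\pm1\}^n$, and *continuous* if it is uniform on the sphere.

**Sherrington–Kirkpatrick model.** For independent standard Gaussians $g_e$, the limit
$$F(\beta)=\lim_{n\to\infty}\frac1n\,\mathbb E\log\Big(2^{-n}\sum_{\sigma\in\{\pm1\}^n}e^{\beta n^{-1/2}\sum_eg_e\sigma_e}\Big)$$
exists and is given by the Parisi formula (Talagrand, 2006). It is convex, and equals $\beta^2/4$ for $\beta\le1$ (Aizenman et al., 1987). The Parisi constant is $P_*=\lim_{\beta\to\infty}F(\beta)/\beta$. Comparing the sum with its largest term gives
$$\beta P_*-\log2\le F(\beta)\le\beta P_*.\tag{1}$$

## 4. Fair graphs and optimal repairs

**Definition 1 (Repair).** A repair is a randomized map $(A,z)\mapsto A'$ to graphs, or $(Y,z)\mapsto Y'$ to symmetric matrices. Its cost is, respectively,
$$\frac1U\,\mathbb E\sum_e|A_e-A'_e|\qquad\text{or}\qquad\big(\mathbb E\|Y-Y'\|_F^2\big)^{1/2}.$$

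**Definition 2 (Fair repair).** A sequence of repairs is $\varepsilon$-fair if, for every $t>0$,
$$\sup_{\hat y}\ \mathbb P\big(|R(z,\hat y)|>\varepsilon+t\big)\xrightarrow[n\to\infty]{}0.$$
The supremum is over all randomized functions of the repaired graph, with values in $\{\pm1\}^n$ for the block model and in the sphere of radius $\sqrt n$ for the weighted model. *Fair* means $0$-fair.

The definition covers every architecture, training procedure and threshold, with any features independent of the graph and the attribute. We describe three repairs.

**Decoy Rewiring.** Flip each $z_i$ independently with probability $(1-\varepsilon)/2$ to obtain $z'$. Independently for each pair, couple $A_e$ monotonically with an indicator $A'_e$ of mean $p+\delta z'_e$. The homophily keeps its strength, but now refers to the decoy $z'$.

**Posterior Rewiring.** Fix $s\in(0,1)$ and let $\beta=\lambda/s$. Define a target law $\mathbb Q$ in three steps.

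1. Draw an Erdős–Rényi graph $B$ with edge probability $p$.
2. Draw $\sigma$ from the posterior $\mu_B=\mathbb P_\beta(z\in\cdot\mid A=B)$.
3. Resample each entry of $B$ independently with probability $1-s$, obtaining $\tilde B$.

Let $\mathbb Q$ be the law of $(\tilde B,\sigma)$. Given $(A,z)$, the repair visits the pairs in a fixed order. Let $r_e$ be the $\mathbb Q$-probability that $e$ is an edge, given the attribute and the entries already released. The repair couples $A_e$ monotonically with an indicator $A'_e$ of mean $r_e$. Since $\sigma$ is uniform on $\Sigma$ by symmetry, $(A',z)$ has law $\mathbb Q$.

**Transport Repair.** Start from a randomized map $(Y,x)\mapsto V$ such that $V$ is GOE and the law of $(x,V)$ is invariant under signed permutations. Fix $s\in(0,1)$, and put $\tilde W=sW+\sqrt{1-s^2}\,G$ with $G$ an independent GOE matrix. Apply the map to $(\tilde Y,x)$, where $\tilde Y=\lambda xx^\top+\tilde W$, and release
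$$Y'=sV+(W-s\tilde W).\tag{2}$$

We now state the results, whose proofs are in Appendix A. The first gives the trade-off for strongly homophilous graphs of any density.

**Theorem 1.** *Fix $\varepsilon\in[0,1]$, and let $p$ and $\delta$ depend arbitrarily on $n$. Decoy Rewiring is $\varepsilon$-fair and costs at most $(1-\varepsilon^2)\lambda$. Every $\varepsilon$-fair sequence of repairs costs at least*
$$(1-\varepsilon^2-o(1))\lambda-6\sqrt\lambda.$$

At $\varepsilon=0$ we determine the next term.

**Theorem 2.** *Fix $\lambda>0$ and let $d\to\infty$, however slowly. Every fair sequence of repairs of the block model costs at least*
$$\lambda-2P_*-o(1).$$
*Posterior Rewiring, with $s\uparrow1$ slowly enough, is fair and costs at most*
$$\sqrt{\lambda^2-4F(\lambda)}+o(1).$$

By (1),
$$\lambda^2-4F(\lambda)\le(\lambda-2P_*)^2+4(\log2-P_*^2).\tag{3}$$
For $\lambda>2P_*$ the two bounds therefore differ by less than $0.23/(\lambda-2P_*)$, and the price of fairness is
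$$\lambda-2P_*+O(1/\lambda).$$
For large $\lambda$, the repaired graph retains an excess of about $1.526\,U$ intra-group edges. A block model already reveals its groups when the excess exceeds $U$.

In the weighted model, let $w_n(\lambda)$ be the infimum of $(\mathbb E\|Y-V\|_F^2)^{1/2}$ over all couplings of $Y$ with a GOE matrix $V$.

**Theorem 3.** *Fix $\lambda>0$. Every fair sequence of repairs of the weighted model costs at least $w_n(\lambda)-o(1)$. Some sequence of Transport Repairs is fair and costs at most $w_n(\lambda)+o(1)$.*

Neither direction follows from the definitions. A fair matrix need not be distributed as noise, and a matrix distributed as noise may determine the attribute completely.

**Proposition 1.**

*(a) For a continuous attribute and $\lambda>1$, we have $w_n(\lambda)\to\gamma_*:=\lambda+1/\lambda-2$. An asymptotically optimal repair is*
$$Y'=Y-\gamma_*uu^\top+E,\qquad\mathbb E\|E\|_F^2\to0,$$
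*where $u$ is the top unit eigenvector of the resampled matrix $\tilde Y$.*

*(b) For a binary attribute,*
$$\lambda-2P_*-o(1)\le w_n(\lambda)\le\sqrt{\lambda^2-4F(\lambda)}+o(1).$$

**Proposition 2.** *Suppose an algorithm accesses a GOE matrix $V$ through a fixed number $k$ of adaptive matrix-vector products, the last with its output $\sigma\in\{\pm1\}^n$. Suppose also that $\mathbb E\,\sigma^\top V\sigma/n\ge2P-o(1)$. Then the weighted model with a binary attribute has a fair sequence of repairs of cost at most*
$$\sqrt{\lambda^2-4\lambda P+4k}+o(1).$$
*Each repair uses one run of the algorithm and $O(kn^2)$ further operations.*

The algorithms of Montanari (2019) and El Alaoui et al. (2021), with independent randomized rounding, reach every $P<P_*$ with $k$ depending only on $P$, provided there is no overlap gap. The zero-temperature form of this hypothesis, used in the latter work, is proved in a recent preprint (OpenAI, 2026). Granting it, the cost $\lambda-2P_*+o_\lambda(1)$ is attained in time $O_\lambda(n^2)$. None of our numbered results depends on this hypothesis.

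## 5. Comparison of the methods

Acting on the weight matrix in place of the Laplacian, FVP replaces $Y$ by $Y-\gamma xx^\top$. This is the same model with signal $\lambda-\gamma$. For a binary attribute it is thus fair exactly when $|\lambda-\gamma|\le1$ (Deshpande et al., 2017). For $\lambda>1$ its best cost is $\lambda-1$, and a large $\gamma$ exposes the attribute again. Lowering $\delta$ to the detection threshold in the block model also costs $\lambda-1$.

FSP shifts the eigenvalue of a biased eigenvector. By Proposition 1(a), a randomized form of FSP is optimal among all repairs for a continuous attribute. Table 1 evaluates our formulas.

**Table 1. Asymptotic costs.** The intervals use (3), and hold for both edge edits and Gaussian weights.

| $\lambda$ | FVP | Optimal, binary attribute | Optimal, continuous attribute |
|---|---|---|---|
| 3 | 2 | [1.47, 1.62] | 1.33 |
| 5 | 4 | [3.47, 3.54] | 3.20 |
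| 10 | 9 | [8.47, 8.50] | 8.10 |

Randomized FSP commutes with rotations. Applied to a binary attribute, it therefore still costs $\gamma_*$ and still gives $R(z,\hat y)\to0$ in probability for every rotation-equivariant model. Yet $\gamma_*<\lambda-2P_*$ when $\lambda>2.12$, so it is not fair in that range. A graph can thus hide the attribute from every rotation-equivariant model and still admit an unfair classifier.

## 6. Conclusion

**Conclusions.** Statistical parity of thresholded predictions can be guaranteed for all models at once, at a lower cost than reducing homophily to the detection threshold. The optimal repairs make the sensitive attribute resemble one of the many partitions that noise produces by itself.

**Limitations and future work.** We do not determine the edit price exactly at a fixed $\lambda>1$, and the lower bound of Theorem 2 is empty for $\lambda\le2P_*$. We give no efficient implementation of Posterior Rewiring. Our repairs need the attribute and the model parameters. Unequal groups, and features or labels correlated with the attribute, remain to be treated.

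## Impact statement

The guarantees concern idealized random graphs and should not be read as certificates for real networks. Statistical parity is not appropriate in every application, and the same repairs could conceal structure from legitimate audits.

## A. Proofs of Section 4

We begin by expressing fairness through the posterior. Let $C$ be the conditional expectation of $zz^\top$ given the repaired graph, and put $q=\mathbb E\|C\|_F^2/n^2$.

**Lemma 1.** *(a) In either model, a sequence of repairs is fair if and only if $q\to0$. (b) In the block model, an $\varepsilon$-fair sequence satisfies $N^{-1}\sum_e\mathbb E|C_e|\le\varepsilon^2+o(1)$.*

*Proof.* Every output satisfies $\mathbb ER(z,\hat y)^2=\mathbb E\,\hat y^\top C\hat y/n^2\le\sqrt q$. A posterior sample $\hat y$ satisfies $\mathbb ER(z,\hat y)^2=q$. This proves (a).

For (b), let $\mathcal F_l$ be generated by $A'$ together with $l$ independent uniform nodes and their attributes. Put $m^l=\mathbb E[z\mid\mathcal F_l]$. Revealing $z_j$ increases the conditional second moment of $m_i^l$ by at least $\operatorname{Cov}(z_i,z_j\mid\mathcal F_l)^2$, by Cauchy–Schwarz. Hence
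$$\frac{\mathbb E\|m^{l+1}\|^2-\mathbb E\|m^l\|^2}{n}\ge\frac1{n^2}\sum_{i,j}\mathbb E\operatorname{Cov}(z_i,z_j\mid\mathcal F_l)^2.$$
Fix $k$. The left sides sum to at most one, so the right side is at most $1/k$ for some $l<k$. Let $y=\operatorname{sign}(m^l)$, with ties broken as $+1$. Since $\|m^l\|_1/n=\mathbb E[R(z,y)\mid\mathcal F_l]$, Jensen's inequality gives
$$\frac1{n^2}\sum_{i,j}\mathbb E|C_{ij}|\le\frac{\mathbb E\|m^l\|_1^2}{n^2}+k^{-1/2}\le\mathbb ER(z,y)^2+k^{-1/2}.$$

A classifier can guess the revealed attributes with fair coins. It then outputs $y$ on an event of probability $2^{-l}$ that is independent of $(z,y)$. Thus $\mathbb P(|R(z,y)|>\varepsilon+t)\le2^k\,o(1)$ for every $t>0$, and $\mathbb ER(z,y)^2\le\varepsilon^2+o(1)$. Let $n\to\infty$ and then $k\to\infty$. ∎

### A.1 Lower bounds for edge edits

We use a statistic that has mean zero on the repaired graph and a large mean on the original. Let $z^1=z$, and draw $z^2,\dots,z^k$ independently from the posterior given $A'$. Given $A'$, all $k$ vectors are independent and identically distributed. Put
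$$c_e=\frac1k\sum_{l=1}^kz^l_e,\qquad\eta_e=A_e-p_e.$$

**Lemma 2.** *(a) If $K_e=\psi(c_e)(z_e-c_e)$ for a function $\psi$, and $|K_e|\le b$, then*
$$b\,\mathbb E\sum_e|A_e-A'_e|\ge\delta\sum_e\mathbb E\big[\psi(c_e)(1-c_e^2)\big]+\mathbb E\sum_e\eta_eK_e.$$
*(b) If $H_e$ is a function of $(z_e,c_e)$ with $|H_e|\le2$, and $0<t\le1/2$, then*
$$\Big|\mathbb E\sum_e\eta_eH_e\Big|\le\frac{kn\log2}{t}+t(v+\delta)\,\mathbb E\sum_eH_e^2.$$

*Proof.* Exchangeability gives $\mathbb E[z_e\mid A',c_e]=c_e$. Therefore $\mathbb E(A'_e-p)K_e=0$ and $\mathbb Ez_eK_e=\mathbb E[\psi(c_e)(1-c_e^2)]$. Multiply the identity $A_e-A'_e=\delta z_e+\eta_e-(A'_e-p)$ by $K_e$, sum, and take expectations to obtain (a).

For (b), condition on $z$. The $\eta_e$ are independent, centered and bounded by one, with variances at most $v+\delta$. For each deterministic choice of $z^2,\dots,z^k$, the inequality $e^a\le1+a+a^2$ on $[-1,1]$ yields
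$$\mathbb E\exp\Big(\pm t\sum_e\eta_eH_e-t^2(v+\delta)\sum_eH_e^2\Big)\le1.$$
There are at most $2^{kn}$ choices, so the same expectation at the random choice is at most $2^{kn}$. Jensen's inequality finishes the proof. ∎

*Proof of Theorem 1.* The lower bound is trivial for $\lambda\le36$. Otherwise take $k=\lceil\lambda\rceil$ and $\psi(c)=1/(1+|c|)$, so that $b=1$ and $\psi(c)(1-c^2)=1-|c|$. We have $\mathbb E|c_e|\le\mathbb E|C_e|+k^{-1/2}$. By Lemma 1(b), the first term in Lemma 2(a) is at least
$$\big((1-\varepsilon^2-o(1))\lambda-\sqrt\lambda\big)U.$$
Since $\delta\le2v$, we have $d\ge\lambda^2/4\ge4k$. Lemma 2(b) with $t=\sqrt{k/d}$ bounds the absolute value of the second term by $(2\log2+3)\sqrt k\,U\le5\sqrt\lambda\,U$. This proves the lower bound.

Decoy Rewiring edits a pair with probability $2\delta\,\mathbb P(z_e\ne z'_e)=\delta(1-\varepsilon^2)$, which gives its cost. Its output is independent of $z$ given $z'$. If $z$ had independent uniform signs, then given $z'$ its coordinates would be independent with means $\varepsilon z'_i$. Hoeffding's inequality would give $\mathbb P(|R(z,\hat y)|>\varepsilon+t)\le2e^{-nt^2/2}$ for every classifier. Conditioning on $z\in\Sigma$ multiplies this bound by at most $n+1$. ∎

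The second-order term requires a form of the universality theorem of Carmona and Hu (2006).

**Lemma 3.** *Let $X_e$ be independent and centered, with $|X_e|\le o(1)$ and $\mathbb EX_e^2=(1+o(1))\beta^2/n$ uniformly in $e$. For $S=\{\pm1\}^n$ or $S=\Sigma$,*
$$\frac1n\,\mathbb E\log\Big(\frac1{|S|}\sum_{\sigma\in S}e^{\sum_eX_e\sigma_e}\Big)\to F(\beta).$$

*Proof.* The second and third derivatives of the logarithm in any one coordinate are bounded by one. Replacing one $X_e$ by $\beta g_e/\sqrt n$ thus changes its expectation by $o(1/n)$, so it suffices to treat Gaussians. For the full cube the claim is the definition of $F$.

For $0\le j\le n$, let $\Sigma_j$ be $\Sigma$ with its first $j$ coordinates flipped. These sets cover the cube, because flipping coordinates one at a time moves an even sum to its negative in steps of two. Their log-partition functions have a common law, and are subgaussian with variance proxy $O(n)$ by Gaussian concentration. Their expected maximum therefore exceeds their common mean by $O(\sqrt{n\log n})$. Since $|\Sigma|\ge2^n/(n+1)$, the two limits agree. ∎

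*Proof of the lower bound in Theorem 2.* Here $\delta/v=\lambda/\sqrt d\to0$. Apply Lemma 3, given $z$, to $X_e=\beta\eta_e/\sqrt d$. Bounding the sum below by its largest term and then letting $\beta\to\infty$ gives
$$\mathbb E\sum_e\eta_ec_e\le\mathbb E\max_\sigma\sum_e\eta_e\sigma_e\le(2P_*+o(1))U.$$

Fix $k$ and $a\in(0,1)$. Take $\psi(c)=\mathbf 1(|c|\le a)$, so that $b=1+a$ and
$$K_e=z_e-c_e-H_e,\qquad H_e=(z_e-c_e)\mathbf 1(|c_e|>a).$$
By Lemma 1(a), the expected fraction of pairs with $|C_e|>a/2$ vanishes. Hoeffding's inequality, given $A'$, then yields
$$\pi:=\frac1N\sum_e\mathbb P(|c_e|>a)\le2e^{-ka^2/8}+o(1).$$
Lemma 2(b) with $t=k^2/\sqrt d$ gives $|\mathbb E\sum_e\eta_eH_e|\le(2/k+4k^2\pi+o(1))U$. Since $\mathbb E\eta_ez_e=0$, Lemma 2(a) becomes
$$(1+a)\,\mathrm{cost}\ge\lambda(1-a^2)(1-\pi)-2P_*-2/k-4k^2\pi-o(1).$$
Let $n\to\infty$, then $k\to\infty$, and finally $a\to0$. ∎

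### A.2 Posterior Rewiring

Fix $\beta$ and let $d\to\infty$. Put $\theta=\beta/\sqrt d$ and $J_e=\theta(B_e-p)$. The likelihood ratio of the block model against the Erdős–Rényi law, and the posterior, are
$$L(B)=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\prod_e(1+J_e\sigma_e),\qquad\mu_B(\sigma)\propto\prod_e(1+J_e\sigma_e).$$

**Lemma 4.** *Let $\tilde B$ be obtained from the Erdős–Rényi graph $B$ by resampling entries with probability $1-s$. Given both graphs, draw $\sigma\sim\mu_B$ and $\tau\sim\mu_{\tilde B}$ independently. Then $\phi(s):=\mathbb ER(\sigma,\tau)^2\to0$ for every fixed $s\in[0,1)$.*

*Proof.* We treat small $s$ by a differential inequality, and then extend the conclusion by Fourier expansion. For $t\ge0$, let $\Psi(s,t)=\mathbb E\exp(tnR(\sigma,\tau)^2)$.

Write $D_ef$ for the difference between the values of $f$ at $B_e=1$ and $B_e=0$. Differentiating the joint law of each pair of entries gives
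$$\partial_s\,\mathbb Ef(B)g(\tilde B)=v\sum_e\mathbb E\,D_ef(B)\,D_eg(\tilde B).$$
As a function of $J_e$, the posterior equals $\mu^0(\sigma)(1+J_e\sigma_e)/(1+J_em^0)$. Here $\mu^0$ is the posterior at $J_e=0$, and $m^0$ is the mean of $\sigma_e$ under it. The two values of $J_e$ lie in $[-\theta,\theta]$ and differ by $\theta$. Hence, uniformly,
$$D_e\mu_B(\sigma)=\theta\,\mu_B(\sigma)\Big(\sigma_e-\sum_{\sigma'}\mu_B(\sigma')\sigma'_e+O(\theta)\Big).$$
Let $(\sigma',\tau')$ be a conditionally independent copy of $(\sigma,\tau)$. Since $v\theta^2=\beta^2/n$,
$$\partial_s\Psi=\frac{\beta^2}n\,\mathbb E\Big[e^{tnR(\sigma,\tau)^2}\sum_e(\sigma_e-\sigma'_e)(\tau_e-\tau'_e)\Big]+O(\theta n)\Psi.$$
The inner sum equals
$$\frac{n^2}2\big(R(\sigma,\tau)^2+R(\sigma',\tau')^2-R(\sigma,\tau')^2-R(\sigma',\tau)^2\big).$$

Drop the negative terms. Increasing functions of one variable are positively correlated, so replacing $R(\sigma',\tau')^2$ by $R(\sigma,\tau)^2$ can only increase the expectation. We obtain
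$$\partial_s\Psi\le\beta^2\partial_t\Psi+O(\theta n)\Psi.$$
At $s=0$, the vectors $\sigma$ and $\tau$ are independent and uniform on $\Sigma$. Comparison with independent signs gives $\Psi(0,1/4)\le\sqrt2(n+1)$. Integrate along $t=1/4-\beta^2s$ up to $s_0=\min\{1/2,1/(8\beta^2)\}$, where $t\ge1/8$. Jensen's inequality gives
$$\phi(s_0)\le O(\theta)+O(n^{-1}\log n)\to0.$$

Finally, expand the posterior means of $\sigma_i\sigma_j$ in the orthonormal product basis of the Erdős–Rényi law. Resampling multiplies the terms of degree $j$ by $s^j$. Thus $\phi(s)=\sum_ja_js^j$ with $a_j\ge0$ and $\sum_ja_j\le1$. For every $k$ we get $\phi(s)\le s_0^{-k}\phi(s_0)+s^k$, which proves the claim. ∎

*Proof of the upper bound in Theorem 2.* Fix $s<1$ and $\beta=\lambda/s$. The same expansion shows that $q=\phi(s^2)$ under $\mathbb Q$. The repair is therefore fair by Lemmas 1 and 4.

To bound its cost, we first bound a relative entropy. The law of $(B,\sigma)$ has the same posterior as $\mathbb P_\beta$, so its relative entropy with respect to $\mathbb P_\beta$ is $-\mathbb E\log L(B)$. Resampling sends these two laws to $\mathbb Q$ and $\mathbb P_\lambda$. Use data processing, the bound $\log(1+a)\ge a-a^2/2-|a|^3$ for $|a|\le1/2$, and Lemma 3. They give
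$$D:=\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_\lambda)\le-\mathbb E\log L(B)\le n\big(\beta^2/4-F(\beta)+o(1)\big).$$

Given $z$, the entry $A_e$ is independent of the earlier steps of the repair. The expected number of edits is thus $m=\sum_e\mathbb E|r_e-p_e|$. Between $p_e$ and $r_e$, the function $r(1-r)$ is at most $v+\delta+|r_e-p_e|$. The chain rule, Taylor's formula and Cauchy–Schwarz give
$$D=\sum_e\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(r_e)\,\|\,\mathrm{Ber}(p_e)\big)\ge\sum_e\mathbb E\frac{(r_e-p_e)^2}{2(v+\delta+|r_e-p_e|)}\ge\frac{m^2}{2(N(v+\delta)+m)}.$$
Since $D=O(n)=o(U)$, it follows that
$$m\le\sqrt{2DN(v+\delta)}+2D\le\Big(\sqrt{\beta^2-4F(\beta)}+o(1)\Big)U.$$
As $F$ is continuous, a diagonal choice of $s\uparrow1$ completes the proof. ∎

### A.3 Weighted graphs

For Gaussian weights, the analogue of Lemma 4 holds for every symmetric rule that selects a direction from a matrix.

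**Lemma 5.** *Let $V$ be GOE, and let $M(V)$ be positive semidefinite with trace one. Assume that $M(gVg^\top)=gM(V)g^\top$ for every signed permutation matrix $g$. If $n>2k+1$, the component $M_k$ of Hermite degree $k$ satisfies*
$$\mathbb E\|M_k\|_F^2\le\sqrt{(4k)!/n}.$$

*Proof.* We show that symmetry spreads $M_k$ over many eigenvalues, so that it cannot correlate with a positive matrix of trace one.

Let $\mathcal H$ be the Euclidean space of symmetric matrices, in which $V$ is a multiple of a standard Gaussian vector. Write $M_k$ as a Wick polynomial with coefficient tensor $T\in\mathbb R^n\otimes\mathbb R^n\otimes\mathcal H^{\otimes k}$, symmetric in its first two slots and in its last $k$. Then $m:=\mathbb E\|M_k\|_F^2=k!\,\|T\|^2$. By uniqueness of the expansion, $T$ is invariant under signed permutations.

For $0\le a\le k$, view $T$ as a linear map
$$T_a:\mathbb R^n\otimes\mathcal H^{\otimes a}\to\mathbb R^n\otimes\mathcal H^{\otimes(k-a)}.$$
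Each eigenspace of $T_a^\top T_a$ is an invariant subspace of $(\mathbb R^n)^{\otimes(2a+1)}$. On this space, diagonal sign matrices act through characters $\prod_{i\in I}g_{ii}$, with $|I|$ odd and at most $2k+1$. An invariant subspace containing one such character contains all $\binom n{|I|}\ge n$ of its permutations. Every eigenvalue therefore has multiplicity at least $n$, and
$$\|T_a\|_{\mathrm{op}}\le\|T\|/\sqrt n.$$

By Wick's formula, $\mathbb E\operatorname{tr}M_k^4$ is a sum of at most $(4k)!$ complete contractions of four copies of $T$, with no copy contracted with itself. The first two copies share one $\mathbb R^n$ slot and some number $a$ of $\mathcal H$ slots. Contracting these gives $T_aT_a^\top$, whose Frobenius norm is at most $\|T\|^2/\sqrt n$. The same holds for the last two copies. By Cauchy–Schwarz, each complete contraction is at most $\|T\|^4/n$.

Since $M$ is positive semidefinite with trace one,
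$$m=\mathbb E\langle M,M_k\rangle\le\mathbb E\|M_k\|_{\mathrm{op}}\le(\mathbb E\operatorname{tr}M_k^4)^{1/4}\le\big((4k)!/n\big)^{1/4}\sqrt m.$$
Rearranging proves the lemma. ∎

**Lemma 6.** *With $s\uparrow1$ slowly enough, any sequence of Transport Repairs is fair and costs at most $(\mathbb E\|\tilde Y-V\|_F^2)^{1/2}+o(1)$.*

*Proof.* Fix $s<1$. In (2), the matrix $W-s\tilde W$ is independent of $(x,\tilde W,V)$, and is $\sqrt{1-s^2}$ times a GOE matrix. Put $M(V)=\mathbb E[xx^\top\mid V]$. Then $C/n=\mathbb E[M(V)\mid Y']$, and Mehler's formula gives
$$q=\sum_ks^{2k}\,\mathbb E\|M_k\|_F^2.$$
This tends to zero by Lemma 5, because $\sum_k\mathbb E\|M_k\|_F^2\le1$. Moreover,
$$Y-Y'=s(\tilde Y-V)+(1-s)\lambda xx^\top.\tag{4}$$
The triangle inequality and a diagonal choice of $s$ finish the proof. ∎

*Proof of Theorem 3.* For the upper bound, take an optimal coupling $(Y,V)$ and draw $x$ from its posterior given $Y$. Apply one uniform signed permutation to the triple. This preserves the law of $(x,Y)$, the law of $V$ and the distance, and it makes the law of $(x,V)$ invariant. Apply Lemma 6 to the conditional law of $V$ given $(Y,x)$.

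For the lower bound, let $Y'$ be any repair and put $\bar W=\mathbb E[W\mid Y']$. Then $\mathbb E[Y\mid Y']=\bar W+\lambda C/n$. Conditional expectation is an orthogonal projection, so
$$\mathbb E\|Y-Y'\|_F^2\ge\mathbb E\|Y-\mathbb E[Y\mid Y']\|_F^2=\mathbb E\|Y-\bar W\|_F^2-\lambda^2q.$$
By Lemma 1(a), it remains to prove $\mathbb E\|Y-\bar W\|_F^2\ge w_n(\lambda)^2$.

We use the contraction theorem of Caffarelli (2000): if smooth probability densities $e^{-V_1}$ and $e^{-V_2}$ satisfy $\nabla^2V_1\preceq\alpha I\preceq\nabla^2V_2$ with $\alpha>0$, then the optimal transport map from the first to the second is $1$-Lipschitz. The density of $Y$ relative to the GOE law is
$$L(y)=\mathbb E_x\exp\big(n\lambda\,x^\top yx/2-n\lambda^2/4\big),\tag{5}$$
which is smooth and log-convex. The theorem applies with $\alpha=n/2$. Thus the optimal map from $Y$ to the GOE law is a $1$-Lipschitz gradient $\nabla\varphi$ of a convex function.

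It follows that $h=\varphi^*-\frac12\|\cdot\|_F^2$ is convex, where $\varphi^*$ is the Legendre transform. With $f=\frac12\|\cdot\|_F^2-\varphi$, Young's inequality reads
$$\tfrac12\|y-w\|_F^2\ge f(y)-h(w),$$
with equality at $w=\nabla\varphi(y)$. The function $f$ grows at most quadratically, so $f(Y)$ is integrable, and the equality case shows that $h(W)$ is too. Conditional Jensen's inequality now gives
$$\tfrac12\mathbb E\|Y-\bar W\|_F^2\ge\mathbb Ef(Y)-\mathbb Eh(\bar W)\ge\mathbb Ef(Y)-\mathbb Eh(W)=\tfrac12w_n(\lambda)^2,$$
as required. ∎

*Proof of Proposition 1.* (a) The largest eigenvalues of $Y$ and $W$ converge to $\lambda+1/\lambda$ and $2$ (Benaych-Georges and Nadakuditi, 2011). The largest eigenvalue is $1$-Lipschitz in the Frobenius norm, so $w_n\ge\gamma_*-o(1)$.

Conversely, let $V$ have the eigenvectors of $Y$ and the eigenvalues of $W$, matched in decreasing order. Its law is rotation invariant and has the GOE spectrum, so $V$ is GOE. The differences $a_i$ between the ordered eigenvalues of $Y$ and $W$ are nonnegative and sum to $\lambda$, and $a_1\to\gamma_*$ in probability.

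For $i\ge2$, interlacing bounds $a_i$ by the largest spacing in the spectrum of $W$. This spacing vanishes in probability, by the semicircle law and the convergence of the extreme eigenvalues. Hence $\mathbb E\sum_{i\ge2}a_i^2\to0$ by bounded convergence. Lemma 6 and (4) give the stated repair.

(b) The function $y\mapsto\max_\sigma\sigma^\top y\sigma/n$ is $1$-Lipschitz. Its mean is at least $\lambda$ at $Y$ and tends to $2P_*$ at $W$, which gives the lower bound.

For the upper bound, let $V$ be GOE and draw $x$ from the posterior at $Y=V$. By symmetry, $x$ has its prior law. By (5), the relative entropy of the law of $(V,x)$ with respect to that of $(Y,x)$ is
$$-\mathbb E\log L(V)=n\big(\lambda^2/4-F(\lambda)+o(1)\big).$$
Given $x$, the matrix $Y$ is Gaussian with covariance $(2/n)I$ on $\mathcal H$. The squared Wasserstein distance to such a law is at most $4/n$ times the relative entropy (Talagrand, 1996). Averaging over $x$ proves the claim. ∎

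*Proof of Proposition 2.* Run the algorithm on a fresh GOE matrix, and relabel the nodes uniformly at random. Then apply to the matrix and the queries the diagonal sign matrix that turns the output into $z$. This sign matrix is uniform and independent of the run. The resulting matrix $V_0$ is therefore GOE, and the law of $(x,V_0)$ is invariant under signed permutations.

Let $\Pi$ project onto the orthogonal complement of the transformed queries, so that $\Pi x=0$. Define
$$V=V_0-\Pi V_0\Pi+\Pi W\Pi.$$
Condition on the queries, their answers and the auxiliary randomness. Then $V_0-\Pi V_0\Pi$ is determined. By Gaussian conditioning, one query at a time, $\Pi V_0\Pi$ has the same conditional law as $\Pi W\Pi$. Hence $(x,V)$ has the law of $(x,V_0)$, and
$$Y-V=\lambda xx^\top+(W-\Pi W\Pi)-(V_0-\Pi V_0\Pi).$$

The map $X\mapsto\Pi X\Pi$ is an orthogonal projection of $\mathcal H$ whose kernel has dimension at most $kn$. The middle term thus has mean squared norm at most $2k$, and it is uncorrelated with the other two. The last term has the same mean squared norm by Pythagoras, and its inner product with $xx^\top$ is $x^\top V_0x$. Therefore
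$$\mathbb E\|Y-V\|_F^2\le\lambda^2-4\lambda P+4k+o(1).$$
Lemma 6 turns this map into a fair repair. Forming $V$ and (2) takes $O(kn^2)$ operations. ∎
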